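\documentclass[11pt,a4paper]{article}
\usepackage[margin=80pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^{d-1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Ellipsoids and sidewise profile control of multi-dimensional waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sidewise control of the wave equation in dimension $d\ge2$. The medium, initially at rest, lies between a smooth obstacle with the homogeneous Neumann condition and a surrounding surface on which an $L^2$ Neumann control acts. The trace on the obstacle must coincide with a given profile. The dual question, raised by Zuazua, is in which norm a source on the obstacle can be estimated from the waves it produces on the outer surface.

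Between two confocal ellipsoids, we prove that every profile of class $H^1$ in time, with values in the traces of steady states and starting from zero, can be tracked exactly after a waiting time. This gives an observability inequality with no microlocal restriction on the source. The waiting time is minimal and, on long intervals, so are the requirements in space and in time. Profiles that are polynomial in space can be tracked on an ellipsoid from any surrounding surface.

Conversely, if the obstacle is not an ellipsoid, no nonzero spatially uniform pulse can be tracked once the control is far enough away and the pulse is preceded and followed by long enough periods of rest. Thus the sidewise controllability of uniform profiles, at all distances and for all durations, characterizes ellipsoids.
\end{abstract}

\section{Introduction and problem formulation}

In many applications of wave propagation, what matters is the signal received on a distant surface, and the state of the medium in between is of little interest. One then acts on one part of the boundary in order to prescribe the trace on another part throughout a time interval. This is known as sidewise, tracking or nodal profile control.

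In one space dimension the problem was introduced for gas networks in \cite{GHS}, and was treated for quasilinear systems in \cite{Li}. For strings with $BV$ coefficients, Sara\c{c} and Zuazua \cite{SZ} and Zuazua \cite{Z} solved it by duality. With $L^2$ Neumann controls, the free end can follow any $H^1$ profile once waves have had time to cross the string. The proofs exchange the roles of space and time.

In higher dimensions this exchange produces an ill-posed problem. Let the boundary of a domain $\Omega$ be divided into a controlled part $\Gamma_c$ and a free part $\Gamma_0$, and let $\psi$ be the adjoint wave generated by a Neumann source $s$ on $\Gamma_0$. The problem posed in \cite[Section 8]{Z} is to decide whether an inequality
\begin{equation}\label{question}
\|s\|_*\le C\|\psi\|_{L^2(\Gamma_c\times(0,T))}
\end{equation}
holds, and to identify the regularity and the support that enter the norm $\|\cdot\|_*$. Its qualitative version follows from a classical result, which we shall use repeatedly.

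\begin{theorem}[Holmgren, John \cite{J}; see also \cite{H,Lions}]\label{holmgren}
Let $y_{tt}-\Delta y=0$ in $\Omega\times(t_1,t_2)$, with $y=\partial_\nu y=0$ on $\Gamma_0\times(t_1,t_2)$. If $x$ is joined to $\Gamma_0$ by a segment of length $r$ contained in $\Omega\cup\Gamma_0$, then $y$ vanishes near $(x,t)$ whenever $t_1+r<t<t_2-r$.
\end{theorem}

This yields approximate tracking, and its general quantitative versions are logarithmic \cite{LL}. The closest work on \eqref{question} is that of Dehman and Zuazua \cite{DZ}, for Dirichlet sources. They show that waves concentrated near the source cause a loss of infinitely many derivatives. They then prove Sobolev inequalities, under a geometric condition, for sources that satisfy a pseudo-differential constraint excluding such waves. Sharp spaces of trackable outputs have been obtained for some parabolic models in product domains; see \cite{LW} and its references. For waves around an obstacle, we are not aware of an earlier inequality \eqref{question} with an explicit norm and unrestricted sources.

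In this article $\Gamma_0$ is the boundary of an obstacle and $\Gamma_c$ surrounds it. We show that \eqref{question} is governed by potential theory, and not only by the geometry of rays. Between confocal ellipsoids, one can take for $\|s\|_*$ the $H^{-1}$ norm in time of the \emph{static} response to $s$ on $\Gamma_c$. For any obstacle other than an ellipsoid, however convex and analytic, \eqref{question} fails at large distances and on long intervals for every norm that controls the spatial mean of $s$.

Both results have classical antecedents. Our solution formula is modelled on the integrals of Ferrers and Dyson for the potentials of ellipsoids \cite{Dy,KL}; dynamic potentials of ellipsoids were studied in \cite{MGL}. At a fixed frequency, the continuation of solutions with data on a quadric was analysed by Johnsson \cite{Jo}. Here we need sharp estimates for all frequencies at once. The converse result leads to the functions used by Koldobsky, Merkurjev and Yaskin \cite{KMY} to characterize polynomially integrable bodies. In their work these functions are polynomials. In ours they are only very close to polynomials, and the algebraic argument is replaced by one in several complex variables.

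\section{The sidewise control problem for multi-dimensional waves}

Let $d\ge2$. An \emph{obstacle} $K\subset\R^d$ is the closure of a nonempty bounded open set with $C^\infty$ boundary $\Gamma_0$, such that $\R^d\setminus K$ is connected. An \emph{enclosure} is a bounded open set $D\supset K$ with $C^\infty$ boundary $\Gamma_c$, such that $\Omega=D\setminus K$ is connected. We write $\nu$ for the outer normal to $\Omega$, $B_R$ for the ball of radius $R$ about the origin, and
\[
\delta(x)=\dist(x,K),\qquad \tau_\Omega=\max_{\overline\Omega}\delta .
\]
Consider the system
\begin{equation}\label{state}
\left\{
\begin{aligned}
&y_{tt}-\Delta y=0&&\text{in }\Omega\times(0,T),\\
&y(\cdot,0)=y_t(\cdot,0)=0&&\text{in }\Omega,\\
&\partial_\nu y=u&&\text{on }\Gamma_c\times(0,T),\\
&\partial_\nu y=0&&\text{on }\Gamma_0\times(0,T).
\end{aligned}\right.
\end{equation}
For $u\in L^2(\Gamma_c\times(0,T))$, the solution is the time derivative of the finite energy solution with datum $\int_0^tu$. Its trace on $\Gamma_0$ therefore lies in $H^{-1}(0,T;L^2(\Gamma_0))$ and depends continuously on $u$. We extend $y$ by zero to $t<0$. By elliptic regularity, convolution in time with a mollifier supported in $(0,\varepsilon)$ makes $y$ smooth up to $\Gamma_0$. We refer to this as \emph{regularizing}.

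Given $0\le\tau<T$, a profile $p$ is \emph{trackable on $(\tau,T)$} if $y=p$ on $\Gamma_0\times(\tau,T)$ for some such $u$. A \emph{pulse} is a nonzero function $q\in L^2(\R)$ with compact support, regarded as a profile independent of $x$.

The relevant spatial shapes come from the steady problem
\begin{equation}\label{steady}
\Delta v=0\ \text{ in }\Omega,\qquad \partial_\nu v=0\ \text{ on }\Gamma_0,\qquad \partial_\nu v+v=g\in L^2(\Gamma_c).
\end{equation}
Its solutions are exactly the steady states with an $L^2$ Neumann control; the Robin form only takes care of the constants. Let $X(\Omega)$ be the space of their traces $\varphi=v|_{\Gamma_0}$. By unique continuation $\varphi$ determines $v$, and $X(\Omega)$ is a Hilbert space for the norm $\|g\|_{L^2(\Gamma_c)}$. It contains the constants.

An ellipsoid and its confocal family are written, in suitable coordinates, as
\[
K=K_0,\qquad K_\lambda=\Big\{x:\ \sum_{i=1}^d\frac{x_i^2}{\alpha_i+\lambda}\le1\Big\},\qquad 0<\alpha_1\le\dots\le\alpha_d,\quad\lambda>-\alpha_1 .
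\]
For $\Lambda>0$ we set $X_\Lambda=X(\inte K_\Lambda\setminus K)$. We shall see that $X_\Lambda$ consists of the restrictions to $\Gamma_0$ of the harmonic functions in $\inte K_\Lambda$ with boundary values in $H^1(\partial K_\Lambda)$. It contains all polynomials.

\begin{theorem}\label{main}
Let $K$ be an ellipsoid and $\Lambda>0$. Assume that either $D=\inte K_\Lambda$ or $\overline D\subset\inte K_\Lambda$. Let $T>\tau\ge\tau_\Omega$.

Then every $p\in H^1(\tau,T;X_\Lambda)$ with $p(\tau)=0$ is trackable on $(\tau,T)$, by a control satisfying
\[
\|u\|_{L^2(\Gamma_c\times(0,T))}\le C\|p\|_{H^1(\tau,T;X_\Lambda)},
\]
where $C$ does not depend on $p$.
\end{theorem}

In the confocal case, each of the three ingredients of this statement is sharp.

\begin{prop}\label{sharp}
Let $K$ be an ellipsoid and $D=\inte K_\Lambda$, so that $\tau_\Omega=\sqrt{\alpha_1+\Lambda}-\sqrt{\alpha_1}$. Let $0\le\tau<T$.
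\begin{itemize}
\item[(a)] No pulse $q$ supported in $(\tau,T)$ with $\min\supp q<\tau_\Omega$ is trackable.
\item[(b)] If $T-\tau>2\tau_\Omega$, $\varphi\in L^2(\Gamma_0)$, and $\varphi(x)q(t)$ is trackable for all $q\in C_c^\infty(\tau,T)$, then $\varphi\in X_\Lambda$.
\item[(c)] If $T-\tau>4\tau_\Omega$ and $0\le\sigma<1$, some pulse in $H^\sigma(\R)$ supported in $(\tau,T)$ is not trackable.
\end{itemize}
\end{prop}

Our second main result shows that the restriction to ellipsoids is intrinsic to the problem.

\begin{theorem}\label{rigid}
Let $K$ be an obstacle that is not an ellipsoid. Then there exists $R>0$, depending only on $K$, with the following property. If $B_R\subset D$ and $0\le\tau<T$, no pulse supported in $(\tau+R,T-R)$ is trackable on $(\tau,T)$.
\end{theorem}

At short distances, the dividing line is analyticity.

\begin{prop}\label{local}
Let $K$ be an obstacle.
\begin{itemize}
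\item[(a)] If $\Gamma_0$ is not real analytic, the profile $t^2$ is not trackable on any interval, for any enclosure.
\item[(b)] If $\Gamma_0$ is real analytic, there exists $r_0>0$ such that, whenever $\tau_\Omega<r_0$ and $T>\tau\ge\tau_\Omega$, every $q\in H^1(\tau,T)$ with $q(\tau)=0$ is trackable.
\end{itemize}
\end{prop}

\begin{remark}
We add a few comments on these statements.
\begin{itemize}
\item Since $\Lambda$ is arbitrary, Theorem \ref{main} applies to every enclosure of an ellipsoid.
\item When $K$ is convex and $D$ is a ball, every ray leaving $\Gamma_0$ reaches $\Gamma_c$. The obstruction in Theorem \ref{rigid} is therefore not due to trapping.
\item Ellipsoids are known to be the only obstacles for which the problem
\[
\Delta v=1\ \text{ outside }K,\qquad v=\partial_\nu v=0\ \text{ on }\Gamma_0
\]
has a solution \emph{of quadratic growth}; see \cite{FS,KL}. This does not give Theorem \ref{rigid}, where nothing is assumed about the size of the controls. Without the growth condition the static statement is false. For instance, the plane curve $\{w+\varepsilon w^{-2}:|w|=1\}$, with $\varepsilon\neq0$ small and real, has the Schwarz function $S=w^{-1}+\varepsilon w^2$, which is holomorphic in its exterior. Then $\partial_zv=(\bar z-S)/4$ defines a solution of cubic growth. Our proof uses the finite speed of propagation in place of a growth condition.
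\end{itemize}
\end{remark}

\section{The dual sidewise observability problem}

For $s\in C_c^\infty(\Gamma_0\times(\tau,T))$, consider the adjoint system
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
&\psi_{tt}-\Delta\psi=0&&\text{in }\Omega\times(0,T),\\
&\psi(\cdot,T)=\psi_t(\cdot,T)=0&&\text{in }\Omega,\\
&\partial_\nu\psi=0&&\text{on }\Gamma_c\times(0,T),\\
&\partial_\nu\psi=s&&\text{on }\Gamma_0\times(0,T).
\end{aligned}\right.
\end{equation}
Green's formula gives
\begin{equation}\label{duality}
\int_\tau^T\!\!\int_{\Gamma_0}y\,s=\int_0^T\!\!\int_{\Gamma_c}u\,\psi .
\end{equation}
By the Hahn--Banach theorem, $p$ is thus trackable if and only if $|\iint ps|\le C\|\psi\|_{L^2(\Gamma_c\times(0,T))}$ for all $s$.

Define the static response $\psi^{\rm st}(\cdot,t)$ by solving, at each time,
\[
\Delta\psi^{\rm st}=0\ \text{ in }\Omega,\qquad \partial_\nu\psi^{\rm st}=s(\cdot,t)\ \text{ on }\Gamma_0,\qquad \partial_\nu\psi^{\rm st}+\psi^{\rm st}=0\ \text{ on }\Gamma_c .
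\]
For $v$ as in \eqref{steady} we have $\int_{\Gamma_0}sv=\int_{\Gamma_c}\psi^{\rm st}g$. Hence $\|s(\cdot,t)\|_{X(\Omega)'}=\|\psi^{\rm st}(\cdot,t)\|_{L^2(\Gamma_c)}$. Inserting the controls of Theorem \ref{main} into \eqref{duality} and taking the supremum over $p$, we obtain the following answer to \eqref{question}.

\begin{theorem}\label{obs}
Under the assumptions of Theorem \ref{main}, every solution of \eqref{adjoint} satisfies
\[
\|s\|_{H^{-1}(\tau,T;X_\Lambda')}\le C\|\psi\|_{L^2(\Gamma_c\times(0,T))}.
\]
In particular, between confocal ellipsoids,
\begin{equation}\label{obsstat}
\|\psi^{\rm st}\|_{H^{-1}(\tau,T;L^2(\Gamma_c))}\le C\|\psi\|_{L^2(\Gamma_c\times(0,T))}.
\end{equation}
\end{theorem}

Say that a norm $\|\cdot\|_*$ \emph{controls the mean} if $|\iint q(t)s(x,t)|\le C_q\|s\|_*$ for each $q\in C_c^\infty(\tau,T)$. This is a weak requirement. It is met by Sobolev norms of any order and by the norms in Theorem \ref{obs}.

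\begin{cor}\label{equiv}
For an obstacle $K$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is an ellipsoid.
\item[(ii)] For every enclosure there is $\tau$ such that, for all $T>\tau$, inequality \eqref{question} holds on $C_c^\infty(\Gamma_0\times(\tau,T))$ for some norm that controls the mean.
\item[(iii)] For every enclosure there is $\tau$ such that, for all $T>\tau$, every smooth pulse supported in $(\tau,T)$ is trackable on $(\tau,T)$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{obs} gives (i)$\Rightarrow$(ii), duality gives (ii)$\Rightarrow$(iii), and Theorem \ref{rigid} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{remark}
Two special cases illustrate \eqref{obsstat}.
\begin{itemize}
\item For a homogeneous string, the static response at the controlled end is $s(t)$ itself. So \eqref{obsstat} has exactly the form of the one-dimensional inequality of \cite{Z}.
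\item For $\Omega=\{1<|x|<R\}$ and $\tau\ge R-1$, let $s_n$ be the component of $s$ along the spherical harmonics of degree $n$. By Proposition \ref{static} below, the inequality reads
\[
\sum_{n\ge0}\frac{R^{-2n}}{1+n^2}\,\|s_n\|^2_{H^{-1}(\tau,T;L^2(\Sp))}\le C\|\psi\|^2_{L^2(\Gamma_c\times(0,T))}.
\]
\end{itemize}
\end{remark}

\section{Fourier series representation of the steady profiles}

In this section and the next, $K$ is an ellipsoid. We use the notation
\[
A_\lambda=\diag\big(\sqrt{\alpha_i+\lambda}\big),\qquad a(\lambda)=\det A_\lambda,\qquad M_\lambda=\lambda A_\lambda^{-2},\qquad N_\lambda=I-M_\lambda .
\]
Recall that every polynomial coincides on $\Gamma_0$ with a harmonic polynomial \cite{KL}. Recall also Rellich's inequality $\|\nabla f\|_{L^2(\partial K_\lambda)}\le C\|f\|_{H^1(\partial K_\lambda)}$, for $f$ harmonic in $K_\lambda$.

\begin{prop}\label{static}
The restrictions to $\Gamma_0$ of the harmonic polynomials $f$ form a dense subspace of $X_\Lambda$, on which $\|f\|_{X_\Lambda}\asymp\|f\|_{H^1(\partial K_\Lambda)}$.
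\end{prop}

\begin{proof}
We use Lam\'e's ellipsoidal harmonics, in a form that allows equal axes.

\emph{Step 1. Separation of variables.} Write $x=A_\lambda\eta$ with $\eta\in\Sp$, and set $W(\lambda,\eta)=w(x)$. The Euclidean metric becomes $\frac14|A_\lambda^{-1}\eta|^2d\lambda^2+|A_\lambda d\eta|^2$. With $R_{ij}=\eta_i\partial_j-\eta_j\partial_i$, this gives
\[
|\nabla w|^2dx=\frac{a(\lambda)}2\Big(4W_\lambda^2+\sum_{i<j}\frac{(R_{ij}W)^2}{(\alpha_i+\lambda)(\alpha_j+\lambda)}\Big)d\lambda\,d\eta .
\]
So $w$ is harmonic if and only if
\[
4\partial_\lambda(a\,\partial_\lambda W)=a\,\mathcal H(\lambda)W,\qquad \mathcal H(\lambda)=-\sum_{i<j}\frac{R_{ij}^2}{(\alpha_i+\lambda)(\alpha_j+\lambda)} .
\]
The operators $\mathcal H(\lambda)$ commute with each other, a well-known fact from the Gaudin model. Indeed, the commutator of two of them splits into a sum over triples of indices. The part of $\mathcal H(\lambda)$ belonging to a triple is a scalar multiple of
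\[
\alpha_kR_{ij}^2+\alpha_jR_{ik}^2+\alpha_iR_{jk}^2+\lambda\,(R_{ij}^2+R_{ik}^2+R_{jk}^2),
\]
and the last bracket commutes with each of its terms.

Hence $L^2(\Sp)$ has an orthonormal basis of real spherical harmonics $Y_k$, of degrees $n_k$, each even or odd in every variable, such that $\mathcal H(\lambda)Y_k=\kappa_k(\lambda)Y_k$. Comparison of quadratic forms with $-\Delta_{\Sp}=-\sum R_{ij}^2$ gives $\kappa_k\ge0$, and $\kappa_k\asymp n_k^2$ on $[0,\Lambda]$. The $k$-th coefficient of a harmonic function solves
\begin{equation}\label{lame}
4(aW')'=a\kappa_kW .
\end{equation}

\emph{Step 2. Harmonic polynomials.} Let $W$ be a coefficient of a harmonic polynomial. By parity, $W^2$ is a polynomial in $\lambda$, so $aWW'\to0$ as $\lambda\downarrow-\alpha_1$. By \eqref{lame}, $aWW'$ is nondecreasing. Thus $W^2$ is nondecreasing, and $W(0)=0$ implies $W\equiv0$. The harmonic polynomial equal to $Y_k(\eta)$ on $\Gamma_0$ is therefore of the form $E_k(\lambda)Y_k(\eta)$. Here $E_k(0)=1$ and $0\le E_k'(0)\le Cn_k$, the upper bound coming from Rellich's inequality.

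\emph{Step 3. Comparison with the steady states.} Let $U_k$ solve \eqref{lame} with $U_k(0)=1$ and $U_k'(0)=0$. The steady state with trace $\varphi=\sum c_kY_k$ is $v=\sum c_kU_kY_k$. In \eqref{steady} we have $\|g\|\asymp\|v\|+\|\partial_\nu v\|$ in $L^2(\Gamma_c)$, so that
\[
\|\varphi\|_{X_\Lambda}^2\asymp\sum_k|c_k|^2\big(U_k(\Lambda)^2+U_k'(\Lambda)^2\big).
\]
In particular, finite sums are dense. If $n_k=0$, then $U_k=E_k=1$. Otherwise use the variable $\sigma=\int_0^\lambda(2a)^{-1}$, in which \eqref{lame} reads $\ddot W=a^2\kappa_kW$. Comparison of Riccati equations gives
\[
cn_k\tanh(cn_k\sigma)\le\dot U_k/U_k\le Cn_k .
\]
Hence $U_k\ge\cosh(cn_k\sigma)$ and $U_k'(\Lambda)\asymp n_kU_k(\Lambda)$. Moreover,
\[
E_k=U_k\Big(1+\dot E_k(0)\int_0^\sigma U_k^{-2}\Big)\asymp U_k .
\]
We conclude that $\|\varphi\|_{X_\Lambda}^2\asymp\sum_k|c_k|^2(1+n_k^2)E_k(\Lambda)^2$, as claimed.
\end{proof}

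\section{Sidewise estimates by confocal integrals}

\subsection{The sidewise Cauchy problem}

After a Fourier transform in time, we have to solve
\begin{equation}\label{cauchy}
(\Delta+\omega^2)y_\omega=0\ \text{ in }\R^d\setminus K,\qquad y_\omega=f,\quad\partial_\nu y_\omega=0\ \text{ on }\Gamma_0 .
\end{equation}
Set
\[
b(\lambda,x)=|A_\lambda^{-1}x|^2-1,\qquad h=\lambda b,\qquad j(\lambda)=\frac{a(0)}{a(\lambda)},\qquad L_\lambda=-\dv(M_\lambda\nabla).
\]
For $x\notin\inte K$, let $\ell=\ell(x)\ge0$ be the root of $b(\ell,x)=0$. We need the entire functions
\[
F_k(w)=\sum_{n\ge0}\frac{(-w/4)^n}{n!\,(n+k)!}=\Big(\frac2{\sqrt w}\Big)^kJ_k(\sqrt w).
\]
They satisfy $F_k'=-F_{k+1}/4$, $(wF_1)'=F_0$ and $|F_k(w)|\le e^{\sqrt{|w|}}$. For $w>0$ we have $|F_k(w)|\le1$ and $|F_1(w)|\le2w^{-1/2}$.

In the formulas below, an expression in square brackets is a constant coefficient operator applied to a polynomial. The quantities $b$, $h$ and the derivatives of $b$ are frozen parameters there, and the result is then evaluated at $N_\lambda x$.

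\begin{prop}\label{formula}
Let $f$ be a harmonic polynomial, $\omega\in\C$ and $\mathcal L=\omega^2+L_\lambda$. The solution of \eqref{cauchy} is
\begin{equation}\label{yomega}
y_\omega(x)=f(x)-\frac14\int_0^{\ell(x)}j\,\Big[b\,\mathcal LF_1(h\mathcal L)f+F_0(h\mathcal L)\,\nabla b\cdot\nabla f\Big](N_\lambda x)\,d\lambda .
\end{equation}
It is entire in $\omega$, of exponential type at most $\delta(x)$. For real $\omega$, it and its $x$-derivatives grow at most polynomially, locally uniformly in $x$.
\end{prop}

\begin{proof}
Let $g$ be a harmonic polynomial. Put $m=\lambda\mathcal L$, $\Phi_k(b,m)=b^kF_k(bm)$ and
\[
W_k(\lambda,x)=j\,[\Phi_k(b,m)g](N_\lambda x),\qquad k=0,1 .
\]
On harmonic polynomials, $L_\lambda=\dv(N_\lambda\nabla)$. Direct differentiation gives
\begin{gather*}
\partial_b\Phi_1=\Phi_0,\qquad \Phi_1=-4\partial_m\Phi_0,\qquad |\nabla b|^2=-4\partial_\lambda b,\qquad \Delta b=-4j'/j,\\
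2N_\lambda\nabla b=-4\partial_\lambda(N_\lambda x),\qquad \partial_\lambda m=\omega^2+\dv(N_\lambda^2\nabla).
\end{gather*}
All the operators involved commute, so these identities imply
\begin{align*}
(\Delta+\omega^2)W_1&=j\Big[|\nabla b|^2\partial_b\Phi_0\,g+\Delta b\,\Phi_0g+2\Phi_0\,N_\lambda\nabla b\cdot\nabla g+\Phi_1\,(\partial_\lambda m)g\Big](N_\lambda x)\\
&=-4\partial_\lambda W_0 .
\end{align*}
Define $Vg=\frac14\int_0^{\ell(x)}W_1\,d\lambda$. At $\lambda=\ell$ we have $W_1=0$, $\nabla W_1=W_0\nabla b$ and $\nabla\ell\cdot\nabla b=4$. Therefore $Vg$ and $\nabla Vg$ vanish on $\Gamma_0$, and
\[
(\Delta+\omega^2)Vg=W_0(\ell,x)-\int_0^\ell\partial_\lambda W_0\,d\lambda=g(x).
\]
It follows that the Hessian of $Vg$ on $\Gamma_0$ is $g\,\nu\otimes\nu$. Consequently
\[
y_\omega=f-\omega^2Vf-\sum_i\partial_iV(\partial_if)
\]
solves \eqref{cauchy}. Differentiation under the integral sign gives \eqref{yomega}.

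For a polynomial $g$, the expression $F_k(h\mathcal L)g$ is the finite sum $\sum_nF_{k+n}(h\omega^2)(-hL_\lambda/4)^ng/n!$. This is bounded for real $\omega$ and of exponential type at most $\sqrt h$. Finally, for $0\le\lambda\le\ell$,
\[
0\le h=\min_{z\in\R^d}\big(|x-z|^2+\lambda\,b(0,z)\big)\le\delta(x)^2 .\qedhere
\]
\end{proof}

\subsection{Estimates for all frequencies}

From now on $D$ is as in Theorem \ref{main} and $x\in\Gamma_c$, so that $\ell=\ell(x)$ stays in a compact subset of $(0,\Lambda]$. Constants depend only on $K$, $D$ and $\Lambda$. As a function of $\lambda\in[0,\ell]$, $h$ vanishes at both ends and satisfies
\begin{equation}\label{concave}
-C\le h''=-2\sum_i\frac{\alpha_ix_i^2}{(\alpha_i+\lambda)^3}\le-c<0 .
\end{equation}
Thus $\rho:=\sqrt h\asymp\sqrt{\lambda(\ell-\lambda)}$, and $\int_0^\ell d\lambda/\rho\le C$.

The operators in \eqref{yomega} are of infinite order. The key point is that they only involve the values of $f$ at real points inside $K_\ell$.

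\begin{lemma}\label{localization}
Let $F$ be entire, with $F(w)=O(e^{\sqrt{|w|}})$ and $\|F\|=\sup_{w\ge0}|F(w)|<\infty$. For every harmonic polynomial $g$, multi-index $\beta$ and $0<\lambda<\ell$,
\[
\big|[F(hL_\lambda)\partial^\beta g](N_\lambda x)\big|\le C_\beta\|F\|\,\lambda^{-|\beta|}\Big(\lambda^{-d}\int_{K_\ell\cap B(x,C\lambda)}|g|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\tilde g(z)=g(N_\lambda x+\lambda z)$. The symbol of $hL_\lambda$ is $\lambda^2b|A_\lambda^{-1}\xi|^2$. The left side therefore equals $\lambda^{-|\beta|}|\langle S,\partial^\beta\tilde g\rangle|$, where $\widehat S(\xi)=F(b|A_\lambda^{-1}\xi|^2)$. By the Paley--Wiener--Schwartz theorem, $S$ is supported in $\Sigma=\sqrt b\,A_\lambda^{-1}\overline{B_1}$, a uniformly bounded set. We claim that
\begin{equation}\label{inclusion}
N_\lambda x+\lambda\Sigma\subset(1-c\lambda)K_\ell .
\end{equation}

Write $M=M_\lambda$, $N=N_\lambda$ and $x=A_\ell\eta$ with $|\eta|=1$. Then $h=(\ell-\lambda)|M^{1/2}\eta|^2$. A point of the left side of \eqref{inclusion} has the form $z=Nx+\sqrt h\,M^{1/2}\xi$ with $|\xi|\le1$. Let $\gamma=(\Lambda/(\alpha_1+\Lambda))^{1/2}<1$, which bounds $\sqrt{\ell-\lambda}\,\|A_\ell^{-1}\|$. Since $M+N=I$, the Cauchy--Schwarz inequality gives, for every unit vector $e$,
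\begin{align*}
e\cdot A_\ell^{-1}z&\le|N^{1/2}e|\,|N^{1/2}\eta|+\gamma\,|M^{1/2}e|\,|M^{1/2}\eta|\\
&\le1-(1-\gamma)|M^{1/2}e|\,|M^{1/2}\eta|\le1-\frac{(1-\gamma)\lambda}{\alpha_d+\Lambda}.
\end{align*}
This proves \eqref{inclusion}.

So there is a fixed $c_1>0$ such that $N_\lambda x+\lambda(\Sigma+B_{2c_1})\subset K_\ell\cap B(x,C\lambda)$. Choose a cutoff $\chi$ equal to $1$ near $\Sigma$ and supported in $\Sigma+B_{c_1}$, with uniformly bounded derivatives. Then
\[
|\langle S,\partial^\beta\tilde g\rangle|\le\|F\|\,\big\|\widehat{\chi\,\partial^\beta\tilde g}\big\|_{L^1}\le C\|F\|\,\|\chi\,\partial^\beta\tilde g\|_{C^{d+1}}\le C_\beta\|F\|\,\|\tilde g\|_{L^2(\Sigma+B_{2c_1})},
\]
by the interior estimates for harmonic functions.
\end{proof}

Oscillation is needed for one term only.

\begin{lemma}\label{oscillation}
For every interval $I\subset[0,\ell]$ and real $\omega\ne0$, we have $\big|\int_IJ_0(\omega\rho)\,d\lambda\big|\le C/|\omega|$.
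\end{lemma}

\begin{proof}
We may assume that $\omega$ is positive and large. By \eqref{concave}, the set $\{|h'|\le\omega^{-1/2}\}$ is an interval of length $O(\omega^{-1/2})$ on which $h\ge c$. On it $J_0(\omega\rho)=O(\omega^{-1/2})$. The rest of $I$ consists of at most two intervals, on which
\[
J_0(\omega\rho)=\frac2{\omega h'}\,\frac d{d\lambda}\big(\rho J_1(\omega\rho)\big).
\]
On each of them $1/h'$ is monotone and bounded by $\omega^{1/2}$, while $\rho J_1(\omega\rho)=O(\omega^{-1/2})$. An integration by parts concludes the proof.
\end{proof}

\begin{prop}\label{estimate}
For every harmonic polynomial $f$ and every real $\omega$,
\[
\|\partial_\nu y_\omega\|_{L^2(\Gamma_c)}\le C(1+|\omega|)\,\|f\|_{X_\Lambda}.
\]
\end{prop}

\begin{proof}
The function $y_0$ is the steady state with trace $f$. So the bound for $\omega=0$ follows from the definition of $X_\Lambda$, together with interior estimates if $\overline D\subset\inte K_\Lambda$. It remains to estimate $\nabla(y_\omega-y_0)$.

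Let $b_i=\partial_ib$, $b_{ii}=\partial_i^2b$ and $N_i=\alpha_i/(\alpha_i+\lambda)$. Consider the harmonic polynomials, with frozen coefficients,
\[
g_1=N_ib\,\partial_if-\tfrac\lambda4\,b_i\,\nabla b\cdot\nabla f,\qquad g_2=b_iL_\lambda f+b_{ii}\,\partial_if+N_i\,\nabla b\cdot\nabla\partial_if .
\]
When \eqref{yomega} is differentiated, the term coming from the endpoint $\lambda=\ell$ does not depend on $\omega$, because $b=0$ there. We obtain
\[
\partial_i(y_\omega-y_0)(x)=-\frac14\int_0^\ell j\,[T_1+T_2+T_3+T_4](N_\lambda x)\,d\lambda,
\]
where
\begin{align*}
T_1&=\omega^2b_iF_0(h\mathcal L)f,& T_3&=\big(F_1(h\mathcal L)-F_1(hL_\lambda)\big)L_\lambda g_1,\\
T_2&=\omega^2F_1(h\mathcal L)g_1,& T_4&=\big(F_0(h\mathcal L)-F_0(hL_\lambda)\big)g_2 .
\end{align*}
We apply Lemma \ref{localization} to the first derivatives of $f$, and set
\[
G(x,\lambda)=\Big(\lambda^{-d}\int_{K_\ell\cap B(x,C\lambda)}|\nabla f|^2\Big)^{1/2}.
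\]
For $w\ge0$ we have
\[
|F_1(h\omega^2+w)|\le\frac2{|\omega|\rho},\qquad |F_k(h\omega^2+w)-F_k(w)|\le\min\Big(2,\frac{h\omega^2}4\Big)\le|\omega|\rho .
\]
The coefficients of $L_\lambda$ are $O(\lambda)$, and $\rho^2\le C\lambda$. Hence, at the point $N_\lambda x$,
\[
|T_2|\le C|\omega|\,\frac G\rho,\qquad |T_3|+|T_4|\le C|\omega|\rho\,\frac G\lambda\le C|\omega|\,\frac G\rho .
\]
For the first term, write
\[
T_1=\omega^2b_iJ_0(\omega\rho)f-\frac{\omega^2b_i}4\int_0^1F_1(h\omega^2+\theta hL_\lambda)\,hL_\lambda f\,d\theta .
\]
The second part is again bounded by $C|\omega|G/\rho$. In the first part we integrate by parts in $\lambda$, using Lemma \ref{oscillation} and $|\nabla f(N_\lambda x)|\le CG$:
\[
\omega^2\Big|\int_0^\ell j\,b_i\,f(N_\lambda x)J_0(\omega\rho)\,d\lambda\Big|\le C|\omega|\Big(|f(x)|+\int_0^\ell G\,d\lambda\Big).
\]
Altogether,
\begin{equation}\label{pointwise}
|\nabla(y_\omega-y_0)(x)|\le C|\omega|\Big(|f(x)|+\int_0^\ell\frac{G(x,\lambda)}{\sqrt{\lambda(\ell-\lambda)}}\,d\lambda\Big).
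\end{equation}

If $\overline D\subset\inte K_\Lambda$, interior estimates bound both $|f(x)|$ and $G$ by $C\|f\|_{H^1(\partial K_\Lambda)}$. If $D=\inte K_\Lambda$, then $\ell=\Lambda$. In that case Fubini's theorem and the usual boundary layer bound for harmonic functions give
\[
\int_{\Gamma_c}G(x,\lambda)^2\le\frac C\lambda\int_{\{z\in K_\Lambda:\ \dist(z,\Gamma_c)\le C\lambda\}}|\nabla f|^2\le C\|\nabla f\|_{L^2(\Gamma_c)}^2\le C\|f\|^2_{H^1(\partial K_\Lambda)},
\]
and we apply Minkowski's inequality to \eqref{pointwise}. In both cases Proposition \ref{static} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Extend $p$ to an element of $H_0^1(\tau,\infty;X_\Lambda)$ of comparable norm. By Proposition \ref{static} and the continuity of $u\mapsto y|_{\Gamma_0}$, it suffices to construct controls, depending linearly on $p$ and satisfying the bound, for finite sums
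\[
p=\sum_kq_k(t)f_k(x),
\]
where $q_k\in C_c^\infty(\tau,\infty)$ and the $f_k$ are harmonic polynomials.

Let $y_\omega^k$ solve \eqref{cauchy} with datum $f_k$, and put
\[
y(x,t)=\frac1{2\pi}\int_\R e^{i\omega t}\sum_k\widehat q_k(\omega)\,y_\omega^k(x)\,d\omega .
\]
This is a smooth solution of the wave equation outside $K$, with Cauchy data $(p,0)$ on $\Gamma_0$. By Proposition \ref{formula} and the Paley--Wiener theorem, it vanishes for $t\le\tau-\delta(x)$. Since $\tau\ge\tau_\Omega$, it solves \eqref{state} with $u=\partial_\nu y|_{\Gamma_c}$. Proposition \ref{estimate} and Plancherel's identity give $\|u\|_{L^2}\le C\|p\|_{H^1(\R;X_\Lambda)}$.
\end{proof}

\section{Sidewise control at large distances}

We now prove Theorem \ref{rigid}. The obstacle is again arbitrary, and $\mathbf n=-\nu$ denotes its outer normal. The first lemma locates the wave fronts attached to the two ends of a pulse.

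\begin{lemma}\label{front}
Let a regularized solution $y$ track a pulse $q$ supported in $(\tau,T)$. Let $t_-$ and $t_+$ be the minimum and maximum of $\supp q$. Let $r>0$ satisfy $\{\delta\le r\}\subset D$, $\tau<t_--2r$ and $t_++2r<T$. Then, for every $x_0\in\Gamma_0$, the point $x=x_0+r\mathbf n(x_0)$ satisfies
\[
\delta(x)=r,\qquad (x,t_\pm\pm r)\in\supp y .
\]
\end{lemma}

\begin{proof}
The support of $y$ meets $\overline{B(x_0,r)}\times\{t_++r\}$. Otherwise, the energy inequality for the Neumann problem in a backward cone would give $y=0$ near $(x_0,t_+)$, contrary to the definition of $t_+$. Let $(x,t_++r)$ be a point of the intersection. Theorem \ref{holmgren} on $(t_+,T)$ excludes $\delta(x)<r$. So $\delta(x)=|x-x_0|=r$, which forces $x=x_0+r\mathbf n(x_0)$. The argument for $t_-$ is symmetric.
\end{proof}

The second lemma is a characterization of ellipsoids. For smooth convex bodies, the case in which $r_k=0$ for large $k$ is the core of \cite[Theorem 3.7]{KMY}. The passage from real to complex lines in our proof follows the principle of Sibony and Wong \cite{SW}.

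\begin{lemma}\label{entire}
Let $\mu$ be continuous, positively homogeneous of degree one, and positive on $\R^d\setminus\{0\}$. Suppose that there are homogeneous polynomials $P_k$ of degree $k$ such that, for $\theta\in\Sp$ and $k\ge1$,
\[
\mu(\theta)^k+(-\mu(-\theta))^k=P_k(\theta)+r_k(\theta),\qquad \lim_{k\to\infty}\|r_k\|_{L^\infty(\Sp)}^{1/k}=0 .
\]
Then $\{\mu\le1\}$ is an ellipsoid.
\end{lemma}

\begin{proof}
Every plurisubharmonic function $U$ on $\C^d$ satisfies
\begin{equation}\label{disc}
U(z)\le\sup\{U(e^{it}x):\ t\in\R,\ x\in\R^d,\ |x|\le2|z|\}.
\end{equation}
Indeed, $\zeta\mapsto U(z+\zeta^2\bar z)$ is subharmonic, and $z+\zeta^2\bar z=2\zeta\operatorname{Re}(\bar\zeta z)$ when $|\zeta|=1$. In particular, a homogeneous polynomial $P$ of degree $k$ satisfies
\begin{equation}\label{homog}
|P(z)|\le(2|z|)^k\|P\|_{L^\infty(\Sp)} .
\end{equation}

By \eqref{homog}, the function $\Theta(z)=\exp\big(-\sum_{k\ge1}P_k(z)/k\big)$ is holomorphic near $0\in\C^d$. For $\theta\in\Sp$ and small $\zeta\in\C$,
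\begin{equation}\label{lines}
\Theta(\zeta\theta)=\big(1-\zeta\mu(\theta)\big)\big(1+\zeta\mu(-\theta)\big)\exp\Big(\sum_{k\ge1}\frac{r_k(\theta)}k\,\zeta^k\Big).
\end{equation}
The right side is entire in $\zeta$ and bounded on each disc, uniformly in $\theta$. By Cauchy's inequalities, the homogeneous parts $\Theta_k$ of $\Theta$ satisfy $\|\Theta_k\|_{L^\infty(\Sp)}^{1/k}\to0$. By \eqref{homog}, $\Theta$ is entire on $\C^d$.

Consider the plurisubharmonic function
\[
U(z)=\frac1{2\pi}\int_0^{2\pi}\log|\Theta(e^{it}z)|\,dt=\sum_n\log^+\frac1{|\zeta_n(z)|}.
\]
Here the $\zeta_n(z)$ are the zeros of $\zeta\mapsto\Theta(\zeta z)$, and we have used Jensen's formula. Note that $U(e^{it}z)=U(z)$. By \eqref{lines}, $U(x)\le2\log^+|x|+C$ for real $x$. By \eqref{disc}, a bound of the same form holds on $\C^d$. Applying it to $Sz$ and letting $S\to\infty$, we see that $\zeta\mapsto\Theta(\zeta z)$ has at most two zeros, counted with multiplicity, for every $z\in\C^d$.

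Let $e_1(z)$ and $e_2(z)$ be the sum and the product of the reciprocals of these two zeros, a missing zero having reciprocal $0$. Both functions are continuous by Hurwitz's theorem. They are holomorphic on $\{e_2\ne0\}$ by the residue formula. Rad\'o's theorem shows that $e_2$ is entire. It does not vanish identically, by \eqref{lines}, so $e_1$ is entire by Riemann's removable singularity theorem. By homogeneity, $e_1$ is a linear form and $e_2$ is a quadratic form.

For real $x$, the form $-e_2(x)=\mu(x)\mu(-x)$ is positive definite, and
\[
1-e_1(x)+e_2(x)=(1-\mu(x))(1+\mu(-x)).
\]
Hence $\{\mu\le1\}=\{1-e_1+e_2\ge0\}$ is an ellipsoid.
\end{proof}

We shall also use a theorem of Kinderlehrer and Nirenberg \cite{KN}. If $v$ is $C^2$ up to a $C^1$ hypersurface, has zero Cauchy data on it, and $\Delta v$ is a nonzero constant on one side, then the hypersurface is real analytic.

\begin{proof}[Proof of Theorem \ref{rigid}]
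Suppose that, for arbitrarily large $R$, some pulse as in the statement is trackable. The pulse, the enclosure and the times may all depend on $R$. We show that $K$ is an ellipsoid. Place the origin in the interior of $K$.

\emph{Step 1. Convexity.} Fix $r>0$, take $R>2r+1$ with $\{\delta\le r\}\subset B_R$, and regularize. By Lemma \ref{front}, $K$ has an exterior tangent ball of radius $r$ at each boundary point. Since $r$ is arbitrary, $K$ has a supporting hyperplane at each boundary point, so it is convex.

\emph{Step 2. Removing the pulse.} By Theorem \ref{holmgren}, $y$ vanishes on $O_r=\{0<\delta<r\}$ during a time interval before $t_-$, and during another one after $t_+$. Cutting it off there, we obtain a smooth solution on $(O_r\cup\Gamma_0)\times\R$ with Cauchy data $(q,0)$. By Theorem \ref{holmgren} again, its support lies in
\begin{equation}\label{support}
t_--\delta(x)\le t\le t_++\delta(x).
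\end{equation}

The Fourier transform $\widehat y(\cdot,\omega)$ is entire in $\omega$, and solves the Helmholtz equation with Cauchy data $(\widehat q(\omega),0)$. By uniqueness for this Cauchy problem, applied to successive $\omega$-derivatives, it vanishes at each zero of $\widehat q$ to at least the same order. So $y_\omega=\widehat y/\widehat q$ is entire and has Cauchy data $(1,0)$. By uniqueness again, $y_\omega$ is even in $\omega$ and does not depend on $r$ or on the pulse. It is thus defined outside $K$ and smooth up to $\Gamma_0$. Writing $y_\omega=\sum_{i\ge0}(-\omega^2)^iv_i$, we find
\begin{equation}\label{chain}
v_0=1,\qquad \Delta v_{i+1}=v_i\ \text{ in }\R^d\setminus K,\qquad v_{i+1}=\partial_\nu v_{i+1}=0\ \text{ on }\Gamma_0 .
\end{equation}
By \cite{KN}, applied to $v_1$, the boundary $\Gamma_0$ is real analytic. Since $K$ is convex, its Minkowski functional $\mu$ is real analytic on $\Sp$.

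\emph{Step 3. Consequence of the finite speed.} We use two facts on entire functions \cite[Lectures 2 and 16]{Le}. An entire quotient of functions of exponential type has exponential type. Also, indicators add under multiplication when one factor is in the Cartwright class, as $\widehat q$ is.

Let $K\subset B_\varrho$, so that $\delta\le\varrho$ on $\partial B_\varrho$. By \eqref{support} and these facts, every continuous linear functional of $(y_\omega,\nabla y_\omega)\in C(\partial B_\varrho)^{d+1}$ has exponential type at most $\varrho$. The uniform boundedness principle gives $|y_\omega|+|\nabla y_\omega|\le C_\varrho e^{3\varrho|\omega|/2}$ on $\partial B_\varrho$. By Cauchy's inequalities,
\begin{equation}\label{vi}
\sup_{\partial B_\varrho}\big(|v_i|+|\nabla v_i|\big)\le C_\varrho\frac{(2\varrho)^{2i}}{(2i)!}.
\end{equation}
We have no information on the growth of $C_\varrho$, and we shall not need any.

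\emph{Step 4. Spherical harmonics of $\mu^k$.} Let $k,m\ge1$ and $n=k+2m$. Let $Y$ be a spherical harmonic of degree $n$ with $\|Y\|_{L^2}=1$, and put $\Psi=|x|^{-k-d}Y(x/|x|)$. From
\[
\Delta(|x|^\gamma Y)=(\gamma-n)(\gamma+n+d-2)|x|^{\gamma-2}Y
\]
we obtain
\[
\Delta^m\Psi=0,\qquad \Delta^i\Psi=c_i|x|^{-k-d-2i}Y\quad\text{with }|c_i|\le(2n+d)^{2i}\quad(0\le i<m).
\]
Since $Y$ has mean zero, polar coordinates give $k\int_{B_\varrho\setminus K}\Psi=\int_{\Sp}\mu^kY$. Applying Green's formula $m$ times and using \eqref{chain}, we get
\[
\int_{\Sp}\mu^kY=k\sum_{i=0}^{m-1}\int_{\partial B_\varrho}\big(\partial_rv_{i+1}\,\Delta^i\Psi-v_{i+1}\,\partial_r\Delta^i\Psi\big).
\]
Let $\Pi_n$ be the projection onto the spherical harmonics of degree $n$. By \eqref{vi},
\begin{equation}\label{low}
\|\Pi_n\mu^k\|_{L^2}\le C_\varrho\,\varrho^{-k}\sum_{i\ge0}\frac{(4n+2d)^{2i+2}}{(2i+2)!}\le C_\varrho'\,\varrho^{-k}e^{4n}.
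\end{equation}
On the other hand, $\mu$ is bounded and holomorphic in a complex neighbourhood of the sphere. So there are $C_0,c>0$ such that, for all $n$ and $k\ge1$,
\begin{equation}\label{high}
\|\Pi_n\mu^k\|_{L^2}\le C_0^k\,e^{-2cn}.
\end{equation}

\emph{Step 5. Conclusion.} By parity,
\[
\mu(\theta)^k+(-\mu(-\theta))^k=2\sum_{n\equiv k\ (\mathrm{mod}\ 2)}\Pi_n\mu^k(\theta).
\]
The terms with $n\le k$ add up to the restriction of a homogeneous polynomial $P_k$ of degree $k$. Let $r_k$ be the sum of the remaining terms. Fix $M>1$. We use \eqref{low} for $n\le Mk$ and \eqref{high} for $n>Mk$, together with $\|\Pi_ng\|_{L^\infty}\le Cn^d\|\Pi_ng\|_{L^2}$. This gives
\[
\limsup_{k\to\infty}\|r_k\|_{L^\infty}^{1/k}\le\max\big(e^{4M}/\varrho,\ C_0e^{-cM}\big).
\]
Let first $\varrho\to\infty$ and then $M\to\infty$. By Lemma \ref{entire}, $K$ is an ellipsoid.
\end{proof}

\section{Sharpness and sidewise control at short distances}

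\begin{proof}[Proof of Proposition \ref{sharp}]
Since $D$ is convex, Theorem \ref{holmgren} applies at every $x\in\Omega$ with $r=\delta(x)$.

(a) Suppose that such a pulse is tracked. Regularize, keeping $t_-<\tau_\Omega$. Let $x_0$ be an endpoint of the shortest axis of $K$. The light ray $r\mapsto(x_0+r\mathbf n,\,t_--r)$ stays over $\Omega$ for $0<r<\tau_\Omega$. For small $r$ it lies in $\supp y$, by Lemma \ref{front}. Nearby, $y$ vanishes for $t<t_--\delta(x)$, by Theorem \ref{holmgren}.

An exterior conormal to the support of a distribution belongs to its analytic wave front set, and this set propagates along light rays \cite[Theorems 8.5.6 and 8.6.13]{H}. So the ray lies in $\supp y$ for all $0<r<\tau_\Omega$. It reaches negative times, where $y=0$. This is a contradiction.

(b) Take $q=1$ on an interval longer than $2\tau_\Omega$. By Theorem \ref{holmgren}, $y_t=0$ in $\Omega\times I$ for some open subinterval $I$. Let $\chi\in C_c^\infty(I)$ have integral one. Then $\int y\chi\,dt$ is a steady state with trace $\varphi$ and control $\int u\chi\,dt\in L^2(\Gamma_c)$.

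(c) Let $I\subset(\tau,T)$ be a compact interval at distance more than $2\tau_\Omega$ from both ends. Suppose that every pulse $q\in H^\sigma$ supported in $I$ is trackable. As in Step 2 above, the solution can be cut off in time. The resulting control has Fourier transform $\widehat q\,\partial_\nu y_\omega$, where $y_\omega$ solves \eqref{cauchy} with $f=1$. By the closed graph theorem,
\[
\int_\R|\widehat q(\omega)|^2\|\partial_\nu y_\omega\|_{L^2(\Gamma_c)}^2\,d\omega\le C\|q\|_{H^\sigma}^2 .
\]
We test this with the modulations of a fixed bump function and sum. Since $\sigma<1$, we get
\begin{equation}\label{half}
\int_{|\omega|>1}|\omega|^{-3}\|\partial_\nu y_\omega\|^2_{L^2(\Gamma_c)}\,d\omega<\infty .
\end{equation}
By \eqref{yomega}, $\partial_\nu y_\omega(x)=-\frac{\omega^2}4\int_0^\Lambda j\,\partial_\nu b\,J_0(\omega\rho)\,d\lambda=-\omega^2\,\widehat k_x(\omega)$, where
\[
k_x(t)=\frac1{4\pi}\int_{\{\lambda\in(0,\Lambda):\ h>t^2\}}\frac{j\,\partial_\nu b}{\sqrt{h-t^2}}\,d\lambda .
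\]
Thus \eqref{half} gives $k_x\in H^{1/2}(\R)$ for almost every $x\in\Gamma_c$.

Now $\partial_\nu b\ge c>0$, because $\nu$ is a positive multiple of $A_\Lambda^{-2}x$ and $\nabla b=2A_\lambda^{-2}x$. By \eqref{concave}, the set $\{h>t^2\}$ has length at least $c(\max h-t^2)^{1/2}$. So $k_x\ge c>0$ for $t^2<\max h$, while $k_x=0$ for $t^2>\max h$. A function with such a jump is not in $H^{1/2}(\R)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
(a) Suppose that $t^2$ is tracked. After regularization, the profile is a monic quadratic polynomial $p(t)$. The wave $y_{tt}-2$ has zero Cauchy data, so it vanishes near $\Gamma_0\times\{t_0\}$ for any interior time $t_0$. Then $v=y(\cdot,t_0)-p(t_0)$ has zero Cauchy data and satisfies $\Delta v=2$ near $\Gamma_0$. By \cite{KN}, $\Gamma_0$ is real analytic.

(b) This is an argument of Cauchy--Kovalevskaya--Ovsyannikov type. Use normal coordinates $x=x_0+r\mathbf n(x_0)$, and let $z$ be $y_\omega$ times the square root of their Jacobian. Problem \eqref{cauchy} with $f=1$ becomes
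\[
z_{rr}+\omega^2z=\mathcal B(r)z,\qquad z(0)=1,\quad z_r(0)=z_1 .
\]
Here $\mathcal B(r)$ is a second order operator on $\Gamma_0$. Its coefficients and $z_1$ are analytic and independent of $\omega$. Put $z=\sum_nz^{(n)}$, where
\[
z^{(0)}=\cos\omega r+z_1\frac{\sin\omega r}\omega,\qquad z^{(n+1)}(r)=\int_0^r\frac{\sin\omega(r-r')}\omega\,\mathcal B(r')z^{(n)}(r')\,dr' .
\]
We use $|\omega^{-1}\sin\omega r|\le re^{r|\operatorname{Im}\omega|}$ and Cauchy's inequalities on $n$ nested complex neighbourhoods of $\Gamma_0$. On a fixed smaller neighbourhood they give, for $n\ge1$,
\[
|z^{(n)}|\le C\,(Cn^2)^n\frac{r^{2n}}{(2n)!}\,e^{r|\operatorname{Im}\omega|}.
\]
The series therefore converges for $r<r_0$, with $r_0$ independent of $\omega$. After decreasing $r_0$, we obtain
\[
|y_\omega|+|\nabla y_\omega|\le C(1+|\omega|)\,e^{\delta(x)|\operatorname{Im}\omega|}\qquad\text{for }\delta(x)<r_0 .
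\]
We conclude as in the proof of Theorem \ref{main}.
\end{proof}

\section{Open problems}

The results above leave several questions open.
\begin{itemize}
\item Between confocal ellipsoids we have found the best space of the form $H^\sigma(\tau,T;X)$ on long intervals. We have not described all trackable profiles. Such a description would have to couple the frequencies in space and time, as the conditions of \cite{DZ} do.
\item For an analytic obstacle that is not an ellipsoid, uniform pulses can be tracked from nearby but not from far away. The proof of Theorem \ref{rigid} gives no value for the critical distance. One may also ask whether the theorem extends to profiles $\varphi(x)q(t)$ with any fixed $\varphi\ne0$.
\item The free and controlled parts of the boundary are disjoint in this article, and the system starts from rest. The case in which the two parts meet, and the minimal waiting time for general initial data, remain to be studied.
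\end{itemize}

\end{document}
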